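# Occam's Razor in Pessiland via Self-Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Pessiland, NP is hard on average but one-way functions do not exist. Hirahara and Nanashima (FOCS'23) showed that agnostic learning is feasible in this world, using hypotheses that contain the whole training sample. We ask how short an approximately correct hypothesis can be made when the examples are independent of the target. If $k$-bit hypotheses achieve error $\mathsf{opt}$, how many bits does an efficient learner need, on average, to achieve $\mathsf{opt}+\epsilon$?

We prove that in Pessiland the answer is $k\cdot(1/\epsilon)^{1\pm o(1)}$. Without one-way functions, $O(k\epsilon^{-1}\log^3\epsilon^{-1})$ bits suffice for every constant $\epsilon$, even against uncomputable hypotheses. For squared loss, $O(k\log^3\epsilon^{-1})$ bits suffice. Conversely, achieving $k\epsilon^{-0.99}$ bits for classification under the uniform distribution makes NP easy on average. The exponent of $1/\epsilon$ therefore obeys a trichotomy: it is $0$ if NP is easy on average, $1$ in Pessiland, and $\infty$ if one-way functions exist. The upper bounds also give efficient lossy compression of every samplable source within the same factors of Shannon's rate–distortion function.

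Our learner repeatedly retrains a Bayesian predictor on its own predictions until they become cheap to write down. The lower bound combines Hirahara's random keys with the 2-to-2 Games Theorem.

## 1 Introduction

It is not known whether the average-case hardness of NP suffices for cryptography. Impagliazzo [Imp95] gave the name *Pessiland* to the world in which it does not. An algorithm that works without one-way functions shows what can be done in this world, and an NP-hardness result shows what cannot. Problems for which the two meet locate the boundary of Pessiland.

Hirahara and Nanashima [HN23] identified hypothesis length as such a problem. Their agnostic learner needs $O(s/\epsilon^2)$ samples from a source with an $s$-bit secret, and it stores those samples in its hypothesis. They observed that finding *shortest* consistent hypotheses for general sources would exclude Pessiland, by a theorem of Hirahara [Hir22]. They also found an easy case [HN23, Appendix C]. If the examples are independent of the target, then a shortest consistent program can be found, under an additional derandomization assumption.

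The easy case concerns hypotheses that make no errors. In agnostic learning, the interesting hypotheses are much simpler than the truth: a target that takes $s$ bits to describe may have a useful approximation of $k\ll s$ bits. This suggests the following question.

*Can a learner in Pessiland find a short approximate explanation of a complicated target?*

Inversion does not answer this directly. An inverter recovers objects that the sampler generated, such as the target. A short approximation need not appear anywhere in the sampler's computation, and it may be hard to find even for someone who knows the secret.

## 2 Our Results

A *source* draws a secret $z$, examples $x$ independent of $z$, and labels $b\in\{\pm1\}$, all in polynomial time. A learner outputs a string $h$, which a polynomial-time evaluator uses to predict new labels. The learner and the evaluator share public coins, as in probabilistic Kolmogorov complexity (see [HN23, Appendix B]). Both the loss and the length $|h|$ are measured in expectation. Formal definitions are in Section 6.

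### 2.1 A Trichotomy for Hypothesis Length

For a constant $\epsilon\in(0,1/2)$, let $r(\epsilon)$ be the infimum of the ratios $r$ with the following property. For every source and every efficiently evaluable class of $k$-bit hypotheses, some polynomial-time learner comes within $\epsilon$ of the best 0-1 loss in the class using at most $rk$ bits.

**Theorem 2.1.** *The following hold.*

1. *If NP is easy on average, then $r(\epsilon)\le1$.*
2. *If NP is hard on average and no infinitely-often one-way function exists, then $r(\epsilon)=(1/\epsilon)^{1\pm o(1)}$ as $\epsilon\to0$.*
3. *If an infinitely-often one-way function exists, then $r(\epsilon)=\infty$.*

In particular, Pessiland is ruled out if and only if the absence of infinitely-often one-way functions implies $r(\epsilon)\le\epsilon^{-0.99}$ for all small $\epsilon$.

### 2.2 Short Hypotheses and Lossy Compression

Our upper bound holds against a much stronger benchmark. Let $\mathsf{opt}(k)$ be the least loss of any predictor, computable or not, that holds at most $k$ bits of mutual information about the secret.

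**Theorem 2.2** (informal; see Theorem 8.1)**.** *There is no infinitely-often one-way function if and only if every source can be learned to loss $\mathsf{opt}(k)+\epsilon$, for every constant $\epsilon$, with hypotheses of expected length*

- *$O(k\,\epsilon^{-1}\log^3\epsilon^{-1})$ for 0-1 loss, and*
- *$O(k\log^3\epsilon^{-1})$ for squared loss.*

The hidden constants are absolute, so neither the length of the secret nor the length of an example appears. For comparison, the chain-rule argument of [HN23], applied to labels stored at public random points, gives $O(k/\epsilon^2)$ bits for 0-1 loss and $O(k/\epsilon)$ bits for squared loss.

Now let the secret be a vector, the example a random index, and the label the corresponding coordinate. Then $\mathsf{opt}(k)$ is Shannon's distortion–rate function. A real coordinate can be randomly rounded to $\pm1$, which shifts all squared losses by the same amount.

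**Corollary 2.3.** *Assume that no infinitely-often one-way function exists, and fix $\epsilon\in(0,1/2)$. Every samplable distribution on $[-1,1]^N$ has a polynomial-time public-coin code of expected length $O(k\log^3\epsilon^{-1})$ whose mean squared error per coordinate is within $\epsilon$ of the distortion–rate function at $k\ge1$ bits. For Hamming distortion on $\{\pm1\}^N$, the same holds with length $O(k\,\epsilon^{-1}\log^3\epsilon^{-1})$.*

### 2.3 Optimality in Pessiland

**Theorem 2.4** (informal; see Theorem 9.1)**.** *For every $\gamma>0$ and every sufficiently small constant $\epsilon$, achieving length $k\,\epsilon^{-1+\gamma}$ for 0-1 loss makes NP easy on average. This holds even for uniform examples, deterministic labels, and learners that are told the secret.*

Thus in Pessiland, probability estimates can be compressed almost optimally and classifiers cannot.

## 3 Proof Techniques

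### 3.1 Self-Distillation

Suppose that the learner knows a function $U$, and that a $k$-bit rival explains an amount $\eta$ of its squared norm, or *energy*. The learner can draw $m\approx k/\eta$ random labels with means $U(x_i)$. By the chain rule, the posterior mean $U'$ given these labels retains almost everything that the rival explains.

Labels with small means are nearly uniform, so publishing them costs only about $m\|U\|^2$ bits. Doing so explains energy $\|U'\|^2$. This is a good exchange when $\|U'\|^2\ge\|U\|^2/2$. Otherwise, the learner publishes nothing and starts again from $U'$. The energy has halved and the rival's share has survived, so this can happen only $O(\log\eta^{-1})$ times.

The resulting message may be long, but then it explains proportionally more. Sending it with a suitable probability explains $\Omega(\eta)$ at an expected cost of $O(k\log^2\eta^{-1})$ bits.

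### 3.2 Boosting

For squared loss, each such round closes a constant fraction of the gap to the rival. For 0-1 loss, a gap of $\epsilon$ guarantees only energy $\epsilon^2$, and the usual energy argument takes $1/\epsilon^2$ rounds. We give more weight to examples on which the current prediction is near zero, and we measure progress with a smoothed absolute value. This reduces the number of rounds to $O(\epsilon^{-1}\log\epsilon^{-1})$.

### 3.3 Hardness

We attach random keys to the vertices of a hypergraph. Each hyperedge yields a bit that can be predicted only by someone who knows all its keys. The label is the majority of $A\approx\epsilon^{-2}$ such bits, so knowing one of them gives advantage about $\epsilon$.

On a yes-instance, a $1/A$ fraction of the keys reveals one of the bits with constant probability. On a no-instance, a fraction $\beta$ of the keys does so with probability not much more than $\beta$. The same advantage therefore costs a fraction of about $\epsilon^2$ in one case and about $\epsilon$ in the other.

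## 4 Discussion

### 4.1 Limitations

Our learner nests a number of inversions that depends on $\epsilon$, and so does the degree of its running time. It knows the code of the source, though not the secret. Its guarantees are in expectation, and it uses this freedom by occasionally writing long hypotheses. The lower bound allows all of these relaxations.

### 4.2 Future Research Directions

Is a ratio independent of $\epsilon$ possible for squared loss? Can the running time be made polynomial in $1/\epsilon$? What is the exponent for 0-1 loss if the bounds on length and excess loss must hold with high probability?

## 5 Related Work

The closest result is the characterization of Pessiland by Hirahara and Nanashima [HN26]. They relate approximation of minimum program length within $O(\ell)$ to one-way functions, and within $\ell/\mathrm{polylog}\,\ell$ to the average-case hardness of NP. Here $\ell$ is the advice complexity of sampling. Our examples are sampled without secret advice, and our threshold is governed by the accuracy instead. See [GNO26] for a survey of the area.

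Hiding labels behind random keys, and counting the keys that a short program can know, are ideas of Hirahara [Hir22]. His reduction places encrypted secret shares in the examples. We use a majority vote instead, which keeps the examples uniform. Our hypergraph comes from a long-code test in the style of [KKMO07].

Near-optimal *lossless* compression without one-way functions is known [HMS23; Zim24]. Lossy compression by simulating a noisy channel is classical [ZF92] and is used with diffusion models [TSHM22]. The classical guarantee has an additive overhead per coordinate, which is too large when $k$ is much smaller than the dimension.

Lemma 7.1 is the chain-rule argument of inductive inference [HN23, Lemma 9.2], applied to a lossy description of the secret as in [JV22]. Lemma 7.2 is an elementary variant of channel simulation [HJMR10]. Boosting with $1/\epsilon^2$ rounds appears in [KK09; TTV09], and our weights are those of iteratively reweighted least squares. Self-distillation has been studied as a regularizer for kernel regression [MFB20].

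**Organization of this Paper.** Section 6 fixes the model. Section 7 constructs short hypotheses from exact conditional expectations, and Section 8 makes the construction efficient. Section 9 proves the lower bound, and Section 10 derives Theorem 2.1.

## 6 Preliminaries

We write $\log$ for the base-2 logarithm. We ignore the exponentially small errors caused by sampling and computing with finitely many bits.

**Definition 6.1** (Source)**.** A source consists of three polynomial-time samplers with parameter $1^n$. The first draws a secret $z$. The second draws an example $x$ without access to $z$. The third draws a label $b\in\{\pm1\}$ given $(z,x)$. We write $F(x)=\mathbb E[b\mid z,x]$.

A prediction is a number $a\in[-1,1]$. Its *squared loss* is $(a-b)^2$. Its *0-1 loss* is $(1-ab)/2$, the error probability of a random sign with mean $a$.

**Definition 6.2** (Benchmarks)**.** A *$k$-bit rival* is a finitely valued random variable $W$, generated from $z$ by an arbitrary channel, with $I(z;W)\le k$. Let $\mathsf{opt}(k)$ be the infimum, over rivals $W$ and arbitrary functions $H$, of the expected loss of $H(W,x)$.

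An *efficient class* $\mathscr C$ is a polynomial-time predictor $\mathscr C(\theta,x)$ with $\theta\in\{0,1\}^{k(n)}$, where $k(n)\ge1$ is polynomially bounded and efficiently computable. Let $\mathsf{opt}(\mathscr C)$ be the expectation over $z$ of the loss of the best $\theta$ for $z$. Taking $W=\theta$ shows that $\mathsf{opt}(k(n))\le\mathsf{opt}(\mathscr C)$.

**Definition 6.3** (Learner)**.** A learner is a pair of randomized polynomial-time algorithms $(\mathsf{Learn},\mathsf{Eval})$. Both receive $1^n$, $1^k$ and the same public coins. $\mathsf{Learn}$ receives independent labeled examples for one secret and outputs a string $h$. Then $\mathsf{Eval}(h,x)$ predicts the label of a fresh example. The *loss* and the *length* $\mathbb E|h|$ are averaged over all randomness, including $z$. Guarantees are required for all sufficiently large $n$.

We say that *NP is easy on average* if, for every language in NP, every samplable distribution and every polynomial $p$, some randomized polynomial-time algorithm is correct with probability $1-1/p(n)$ for all large $n$. Otherwise NP is *hard on average*.

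We use the absence of one-way functions only through the next lemma.

**Lemma 6.4.** *Assume that no infinitely-often one-way function exists. For every polynomial-time samplable family of pairs $(y,b)$ with $b\in\{\pm1\}$, one can estimate $\mathbb E[b\mid y]$ from $y$, with expected absolute error at most $\delta$, in time polynomial in the index of the family and $1/\delta$.*

*Proof.* By distributional inversion ([IL89]; see [HN23, Theorem 8.2]), we can resample the sampler's coins conditioned on $y$, with any inverse-polynomial expected statistical error. Average the labels produced by $O(\delta^{-2})$ such resamplings. □

## 7 Short Hypotheses from Exact Prediction

For a random function $U$ of the example, let $\|U\|^2=\mathbb E[U(x)^2]$. Here and below, expectations are over the function and an independent example $x$. Conditional expectations of random functions are taken pointwise. They are contractions in this norm.

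### 7.1 Sketches

An *$m$-sketch* of a $[-1,1]$-valued function $U$ is generated as follows. Choose $i$ uniformly from $\{0,\dots,m-1\}$. Output $i$ fresh examples $x_1,\dots,x_i$, together with independent signs $\beta_1,\dots,\beta_i$ with means $U(x_1),\dots,U(x_i)$.

**Lemma 7.1.** *Let $I(Y;W)\le k$, and let $M$ and $U$ be determined by $Y$. Let $Z$ be an $m$-sketch of $U$, and let $U'=\mathbb E[U\mid M,Z]$. Then*
$$\big\|\mathbb E[U-U'\mid M,W]\big\|^2\le 2k/m .$$

*Proof.* Draw $m$ pairs, and let $Z^i$ denote the first $i$. By the chain rule and data processing,
$$\sum_{i=0}^{m-1}I(W;\beta_{i+1}\mid M,Z^i,x_{i+1})=I(W;Z^m\mid M)\le I(W;Y\mid M)\le k .$$
By Pinsker's inequality, the divergence between signs with means $a$ and $a'$ is at least $(a-a')^2/2$. Averaging over $i$ gives $\|\mathbb E[U\mid M,Z,W]-U'\|^2\le2k/m$. Now take the conditional expectation given $(M,W)$. □

The size and the examples of a sketch can be read from the public coins. The next lemma transmits the signs.

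**Lemma 7.2.** *Fix a constant $B$. Suppose that a sender knows $u_1,\dots,u_i\in[-1,1]$, where $i\le m$ is public. In polynomial time and with public coins, the sender and a receiver can agree on independent signs with these means. The protocol uses one prefix-free message of expected length at most $5\lceil m/B\rceil+6\sum_ju_j^2$.*

*Proof.* Split the coordinates into blocks of size at most $B$, and treat the blocks independently. On one block, the desired distribution has density $g(\beta)=\prod_j(1+u_j\beta_j)$ with respect to the uniform distribution.

The sender privately draws $\beta^*$ from this distribution and $t$ uniformly from $[0,g(\beta^*)]$. Let $G_t=\{\beta:g(\beta)\ge t\}$, and let $a(t)$ be its uniform measure. Then $t$ has density $a(t)$, and $\beta^*$ is uniform on $G_t$ given $t$.

The public coins specify a random ordering of all sign patterns. The sender transmits the position $N$ of the first member of $G_t$. That member is uniform on $G_t$, so it has the desired distribution. Moreover, $\mathbb E[N\mid t]\le1/a(t)$. Gibbs' inequality against the density $(1+t)^{-2}$ and Jensen's inequality give
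$$\mathbb E\log N\le\mathbb E\log\frac1{a(t)}\le2\,\mathbb E\log(1+t)\le2\log\Big(1+\prod_j(1+u_j^2)\Big)\le2+3\sum_ju_j^2 .$$
Encode $N$ prefix-freely with at most $2\log N+1$ bits. □

### 7.2 One Round of Self-Distillation

Fix $\epsilon$ and an integer $k\ge1$. The training sample $S$ is an $m_0$-sketch of $F$, where $m_0=\lceil800k/\epsilon^2\rceil$. This is simply a random number of labeled examples. Put
$$X=\mathbb E[F\mid S],\qquad X_V=\mathbb E[X\mid V].$$
If $V$ is generated from $S$ and fresh coins, then
$$X_V(x)=\mathbb E[b\mid V,x]\tag{1}$$
for a fresh labeled example $(x,b)$.

The learner maintains a *public view* $M$, initially empty, which the evaluator can reconstruct. A *round* has parameters $(\Delta,j,p)$. The parameter $\Delta\in(0,1]$ determines a weight function $\omega$ and a threshold $\eta$:
$$\text{squared loss: }\ \omega=\tfrac12,\ \ \eta=\tfrac\Delta4;\qquad\quad\text{0-1 loss: }\ \omega=\tfrac12\sqrt{\tfrac{\Delta}{|X_M|+\Delta}},\ \ \eta=\tfrac{\Delta^2}4 .$$
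Set $J=\lceil\log(8/\eta)\rceil$, $m=\lceil8J^2k/\eta\rceil$ and $B=\lceil1/\eta\rceil$. The other two parameters satisfy $j\in[J]$ and $p\in\{1,\frac12,\dots,2^{-J}\}$.

Starting from $U_0=\omega(X-X_M)$, define
$$Z_i=\text{an $m$-sketch of }U_{i-1},\qquad U_i=\mathbb E[U_{i-1}\mid M,Z_i].$$
All these functions take values in $[-1,1]$. For $i\ge2$, the sketch $Z_i$ is generated from $(M,Z_{i-1})$ and fresh coins. Induction and the tower property therefore give
$$U_i=\mathbb E[U_0\mid M,Z_i]=\omega\,(X_{M,Z_i}-X_M).\tag{2}$$

The learner generates $Z_1,\dots,Z_{j-1}$ privately. A public coin comes up heads with probability $p$, and in that case the learner publishes $Z_j$ using Lemma 7.2. The new view $M'$ consists of $M$, the coin, and $Z_j$ if it was published. The expected number of bits written is at most
$$p\big(6m\|U_{j-1}\|^2+5\lceil m/B\rceil\big).$$
We call this quantity the *cost* of the round.

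**Lemma 7.3.** *Let $W$ be a $k$-bit rival with $\|\omega(X_{M,W}-X_M)\|^2\ge\eta$. For some choice of $j$ and $p$, the round has cost at most $100J^2k$ and satisfies*
$$\|\omega(X_{M'}-X_M)\|^2\ge\eta/4 .$$

*Proof.* Everything the learner generates is a function of $S$ and independent coins, so it has mutual information at most $k$ with $W$. Thus Lemma 7.1 applies to each sketch. By the triangle inequality, for every $i\le J$,
$$\|U_i\|\ge\|\mathbb E[U_i\mid M,W]\|\ge\sqrt\eta-J\sqrt{2k/m}\ge\sqrt\eta/2 .$$
Since $\|U_0\|\le1$ and $2^{-J}<\eta/4$, some $j\in[J]$ satisfies $\|U_j\|^2\ge\|U_{j-1}\|^2/2$. Choose $p$ so that $p\|U_j\|^2\in[\eta/4,\eta/2)$.

By (2), we have $\|\omega(X_{M'}-X_M)\|^2=p\|U_j\|^2\ge\eta/4$. The cost is at most
$$12m\,p\|U_j\|^2+5(m\eta+1)\le11m\eta+5\le100J^2k.\qquad\square$$

### 7.3 Boosting

A *plan* is a finite list of round parameters. Its cost is the sum of the costs of its rounds. Its loss is that of predicting $X_M(x)$ for squared loss, or the sign of $X_M(x)$ for 0-1 loss, where $M$ is the final view.

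**Proposition 7.4.** *For each loss and each $\epsilon\in(0,1/2)$, there is a finite set of plans with the following property. For every source and all $n,k\ge1$, some plan in the set has loss at most $\mathsf{opt}(k)+3\epsilon/10$. Its cost is $O(k\log^3\epsilon^{-1})$ for squared loss and $O(k\,\epsilon^{-1}\log^3\epsilon^{-1})$ for 0-1 loss.*

*Proof.* Let $\phi(a)=a^2$ for squared loss and $\phi(a)=|a|$ for 0-1 loss. Write $\mathrm{val}(V)=\mathbb E\,\phi(X_V)$. By (1), the loss of a plan is $1-\mathrm{val}(M)$ or $(1-\mathrm{val}(M))/2$, respectively.

Fix a rival $W$ whose best loss is within $\epsilon/10$ of $\mathsf{opt}(k)$. That loss is given by the same formulas, with $\mathbb E\,\phi(\mathbb E[F\mid W])$ in place of $\mathrm{val}(M)$. Lemma 7.1, applied to the training sample, gives $\|\mathbb E[F\mid W]-X_W\|\le\epsilon/20$. As $\phi$ is 2-Lipschitz on $[-1,1]$, it suffices to make
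$$\mathrm{gap}=\mathrm{val}(W)-\mathrm{val}(M)$$
smaller than $\epsilon/10$.

While the gap is at least $\epsilon/10$, let $\Delta$ be the power of two with $\Delta\le\mathrm{gap}<2\Delta$, and run the round supplied by Lemma 7.3. By Jensen's inequality, the gap never increases, and $\mathrm{val}(M,W)-\mathrm{val}(M)\ge\Delta$. We now check the hypothesis of the lemma and count the rounds.

*Squared loss.* We have $\|X_{M,W}-X_M\|^2=\mathrm{val}(M,W)-\mathrm{val}(M)\ge\Delta$, so the lemma applies. It gives $\mathrm{val}(M')-\mathrm{val}(M)\ge\Delta/4$. Each value of $\Delta$ is therefore used at most four times, and there are $O(\log\epsilon^{-1})$ rounds.

*0-1 loss.* Write $\mu=X_M$, $\nu=X_{M,W}$ and $\lambda=|\mu|+\Delta$. We have $|\nu|\le\nu^2/(2\lambda)+\lambda/2$ and $\mathbb E[\nu\mid M]=\mu$. Hence
$$\mathbb E|\nu|\le\mathbb E\frac{(\nu-\mu)^2}{2\lambda}+\mathbb E\Big[\frac{\mu^2}{2\lambda}+\frac\lambda2\Big]\le\mathbb E\frac{(\nu-\mu)^2}{2\lambda}+\mathbb E|\mu|+\frac\Delta2 .$$
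It follows that $\mathbb E[(\nu-\mu)^2/\lambda]\ge\Delta$. Since $\omega^2=\Delta/(4\lambda)$, this is the hypothesis of Lemma 7.3. With $\mu'=X_{M'}$, the conclusion of the lemma reads
$$\mathbb E[(\mu'-\mu)^2/\lambda]\ge\Delta/4.\tag{3}$$

To measure progress, use the twice differentiable function
$$\psi(a)=|a|-\Delta\ln(1+|a|/\Delta),\qquad\psi''(a)=\frac{\Delta}{(|a|+\Delta)^2}.$$
Put $d=|\mu'-\mu|$, so that $\lambda+d\le4$. Taylor's formula and the inequality $t-\ln(1+t)\ge t^2/(2+2t)$ for $t\ge0$ give
$$\psi(\mu')-\psi(\mu)-\psi'(\mu)(\mu'-\mu)\ge\int_0^d\frac{\Delta(d-t)}{(\lambda+t)^2}\,dt=\Delta\Big(\frac d\lambda-\ln\Big(1+\frac d\lambda\Big)\Big)\ge\frac{\Delta d^2}{8\lambda}.$$
The linear term has mean zero. By (3), each round increases $\mathbb E\,\psi(X_M)$ by at least $\Delta^2/32$.

On $[-1,1]$ we have $0\le|a|-\psi(a)\le\Delta\ln(1+1/\Delta)$. So while the gap lies in $[\Delta,2\Delta)$, the quantity $\mathbb E\,\psi(X_M)$ stays in an interval of length $\Delta+\Delta\ln(1+1/\Delta)$. This value of $\Delta$ is therefore used $O(\Delta^{-1}\log(2/\Delta))$ times. Summing over powers of two $\Delta>\epsilon/20$ gives $O(\epsilon^{-1}\log\epsilon^{-1})$ rounds.

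In both cases, each round costs $O(k\log^2\epsilon^{-1})$. The number of rounds and the range of their parameters are bounded in terms of $\epsilon$ alone, so finitely many plans suffice. □

## 8 Learning Short Hypotheses in Pessiland

**Theorem 8.1.** *There is an absolute constant $C$ such that the following are equivalent.*

1. *No infinitely-often one-way function exists.*
2. *For every source and every constant $\epsilon\in(0,1/2)$, some learner has squared loss at most $\mathsf{opt}(k)+\epsilon$ and length at most $Ck\log^3\epsilon^{-1}$, for all $k\ge1$.*
3. *The same holds for 0-1 loss, with length at most $Ck\,\epsilon^{-1}\log^3\epsilon^{-1}$.*

We first implement a single plan.

**Lemma 8.2.** *Assume Item 1, and fix a source and a plan. There is a learner, running in time $\mathsf{poly}(n,k,1/\delta)$, whose loss and length exceed the loss and cost of the plan by at most $\delta$.*

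*Proof.* Draw the publication coins in advance. List the sketches of the exact execution, private and published, in the order of their generation. Their number is a constant. Let $\Pi_i$ be the joint distribution of $z$, $S$, the publication coins and the first $i$ sketches.

We prove two statements by induction on $i$. Each holds for every $\delta$, with running time $\mathsf{poly}(n,k,1/\delta)$.

- $(\mathrm a_i)$ The first $i$ sketches can be generated from $S$ so that the joint distribution is within statistical distance $\delta$ of $\Pi_i$.
- $(\mathrm b_i)$ Let $V$ be $S$, or a view $M$ or $(M,Z_j)$ assembled from the first $i$ sketches. Then $X_V(x)$ can be estimated from $(V,x)$ with expected absolute error at most $\delta$ under $\Pi_i$.

Statement $(\mathrm a_0)$ is immediate.

Assume $(\mathrm a_i)$, and let $y=(V,x)$. The exact distribution $P$ of $(y,b)$ is within $\delta$ of a samplable distribution $P'$, indexed by $\langle n,k,\delta^{-1}\rangle$. Let $g$ and $g'$ be the conditional means of $b$ under $P$ and $P'$, set to zero outside the respective supports. By (1), $g(y)=X_V(x)$. Moreover,
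$$\mathbb E_P|g-g'|\le\sum_y|P(y)g(y)-P'(y)g'(y)|+\sum_y|P'(y)-P(y)|\le4\delta .$$
Lemma 6.4 gives a $[-1,1]$-valued estimate of $g'$ with error $\delta$ under $P'$, and hence with error at most $3\delta$ under $P$. Rescaling $\delta$ proves $(\mathrm b_i)$.

Now assume $(\mathrm a_i)$ and $(\mathrm b_i)$. By (2) and the definition of $U_0$, the mean of each sign in the next sketch is an $O(1)$-Lipschitz function of two values covered by $(\mathrm b_i)$, taken at a fresh example. Use the estimates in their place. The expected total error in the means is $O(m\delta)$. This bounds both the added statistical distance and the change in the length bound of Lemma 7.2. Since $m=O(k)$ for a fixed plan, rescaling $\delta$ proves $(\mathrm a_{i+1})$.

The hypothesis is the concatenation of the published messages. The evaluator reconstructs $M$ and outputs the estimate of $X_M(x)$, or its sign. An expected estimation error of $\delta$ increases either loss by $O(\delta)$. The induction has constant length, so all running times are polynomial. □

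*Proof of Theorem 8.1.* Assume Item 1. Apply Lemma 8.2, with error $\epsilon/10$, to every plan from Proposition 7.4 and to the empty plan. Let $\ell$ be the cost bound in that proposition.

It remains to choose a plan. Using the public coins, $\mathsf{Learn}$ and $\mathsf{Eval}$ both simulate each implementation on fresh secrets. They estimate its loss within $\epsilon/10$ and its length within $1$. Among the plans of estimated length at most $\ell+2$, they choose the one with least estimated loss. They make the same choice, so it costs no bits.

With polynomially many simulations, the event that some estimate fails contributes at most $1$ to the length and at most $\epsilon/10$ to the loss. The resulting length is at most $\ell+4$, and the loss is at most $\mathsf{opt}(k)+\epsilon$. This proves Items 2 and 3.

Conversely, an infinitely-often one-way function gives an infinitely-often pseudorandom function [GGM86; HILL99]. Let the secret be its key, and let the label be its first output bit on a uniform input. Then $\mathsf{opt}(k)=0$ when $k$ is the key length. On a truly random function, every learner has 0-1 loss at least $1/2-o(1)$ and squared loss at least $1-o(1)$. Either Item 2 or Item 3 would therefore give a distinguisher for all large $n$, a contradiction. □

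## 9 Hardness of Shorter Hypotheses

**Theorem 9.1.** *For every $\gamma\in(0,1)$ there is $\epsilon_0>0$ such that the following holds for every constant $\epsilon<\epsilon_0$. Suppose that every source with uniform examples and deterministic labels, together with every efficient class $\mathscr C$ of $k$-bit hypotheses, admits a learner with 0-1 loss at most $\mathsf{opt}(\mathscr C)+\epsilon$ and length at most $k\,\epsilon^{-1+\gamma}$. Then NP is easy on average. This remains true if $\mathsf{Learn}$ is given $z$.*

We use three known results.

A *unique game* is a bipartite multigraph whose edges $(u,v)$ carry permutations $\pi$ of $[R]$. Its value is the largest fraction of edges on which a labeling $\sigma$ can satisfy $\sigma(v)=\pi(\sigma(u))$. The 2-to-2 Games Theorem has the following consequence.

**Theorem 9.2** ([KMS23])**.** *For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish unique games over $[R]$ of value at least $1/3$ from those of value at most $\delta$.*

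Expand functions on $[A]^R$ in a product orthonormal basis. Write $f^{\le d}$ for the part of degree at most $d$, and $\mathrm{Inf}_i$ for the influence of coordinate $i$. The operator $T_\rho$ averages over inputs in which each coordinate is kept with probability $\rho$ and resampled otherwise. Let $Q(G)$ denote the result of replacing the nonconstant basis functions of each coordinate in $Q$ by independent standard Gaussians.

**Theorem 9.3** (Invariance principle [MOO10])**.** *Fix $A$, $d$, $\delta>0$ and a smooth function $\Psi$ with bounded third derivative. There is $\tau>0$, independent of $R$, with the following property. Every $Q\colon[A]^R\to\mathbb R$ of degree at most $d$, variance at most $1$ and influences at most $\tau$ satisfies $|\mathbb E\Psi(Q)-\mathbb E\Psi(Q(G))|\le\delta$.*

**Theorem 9.4** ([Tre05], with [IL90; BCGL92])**.** *Suppose that every language in NP has a randomized polynomial-time algorithm that is correct with probability $1/2+\Omega(1)$, over a uniform input and its own coins, for all large lengths. Then NP is easy on average.*

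### 9.1 A Hypergraph from Unique Games

A *bundle* over a vertex set $\mathcal V$ is a list of $A$ hyperedges $e_1,\dots,e_A\in\mathcal V^q$. For a distribution on bundles and a set $\Gamma\subseteq\mathcal V$, let $\mathrm{hit}(\Gamma)$ be the probability that some $e_i$ lies entirely in $\Gamma$. For positive integer vertex weights $d_a$, let $\mathrm{wt}(\Gamma)$ be the fraction of the total weight in $\Gamma$.

**Lemma 9.5.** *For every even $q\ge4$ there is $c_q>0$ such that the following holds for every constant $A\ge2$ and every $L\in\mathsf{NP}$. A polynomial-time reduction maps an input $w$ to a vertex set with polynomially bounded weights and a sampler of bundles, such that:*

- *if $w\in L$, some $\Gamma$ has $\mathrm{wt}(\Gamma)=1/A$ and $\mathrm{hit}(\Gamma)\ge c_q$;*
- *if $w\notin L$, every $\Gamma$ has $\mathrm{hit}(\Gamma)\le A^{4/q}\,\mathrm{wt}(\Gamma)+3/A$.*

*Proof.* Let $\rho=q^{-1/2}$. We first find $d$ and $\tau$ such that every $f\colon[A]^R\to[0,1]$ with $\max_i\mathrm{Inf}_i(f^{\le d})\le\tau$ satisfies
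$$\mathbb E(T_\rho f)^q\le(\mathbb Ef)^{q/2}+A^{-2}.\tag{4}$$
Take a smooth, compactly supported $\Psi$ with $\Psi(t)\le t^q$ everywhere and equality on $[0,1]$. Let $Q=T_\rho f^{\le d}$. Since $\|T_\rho f-Q\|_2\le\rho^d$ and $\Psi$ is Lipschitz, Theorem 9.3 gives
$$\mathbb E(T_\rho f)^q=\mathbb E\Psi(T_\rho f)\le\mathbb E\,Q(G)^q+A^{-2}$$
once $d$ is large and $\tau$ is small. As $\rho\le(q-1)^{-1/2}$, Gaussian hypercontractivity [O'D14] gives $\|Q(G)\|_q\le\|f\|_2\le(\mathbb Ef)^{1/2}$. This proves (4).

Apply Theorem 9.2 with soundness smaller than $\tau^2/(4dA)$, and delete isolated vertices. The new vertices are the pairs $(v,y)$, where $v$ is a right vertex and $y\in[A]^R$. The weight of $(v,y)$ is the degree of $v$.

To sample a bundle, choose a left vertex $u$ with probability proportional to its degree. Then draw $A$ independent hyperedges, each as follows. Choose $y\in[A]^R$ uniformly. Independently $q$ times, choose an edge $(u,v,\pi)$ at $u$ and a $\rho$-noisy copy $y'$ of $y$, and output the vertex $(v,y'\circ\pi^{-1})$.

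*Completeness.* Let $\sigma$ satisfy a third of the edges, and put $\Gamma=\{(v,y):y_{\sigma(v)}=1\}$. Its weight is $1/A$. With probability at least $1/6$ over $u$, at least a sixth of the edges at $u$ are satisfied. For such $u$, each hyperedge lies in $\Gamma$ with probability at least $(\rho/6)^q/A$. Hence $\mathrm{hit}(\Gamma)\ge c_q:=(\rho/6)^q/12$.

*Soundness.* Fix $\Gamma$. Let $g_v(y)$ indicate whether $(v,y)\in\Gamma$. Let $f_u(y)$ be the average of $g_v(y\circ\pi^{-1})$ over the edges at $u$. Given $u$, a hyperedge lies in $\Gamma$ with probability $\mathbb E(T_\rho f_u)^q$. Also, $\mathbb E_u\mathbb Ef_u=\mathrm{wt}(\Gamma)$.

Call $u$ *influential* if $\mathrm{Inf}_i(f_u^{\le d})>\tau$ for some $i$, and label it with such an $i$. By convexity, at least a $\tau/2$ fraction of its edges have $\mathrm{Inf}_{\pi(i)}(g_v^{\le d})\ge\tau/2$. Each $v$ has at most $2d/\tau$ coordinates with this much influence. Label $v$ with a random one of them, if there is any. In expectation, this satisfies at least a $\tau^2/(4d)$ fraction of the edges at each influential vertex. So $u$ is influential with probability at most $1/A$.

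By Markov's inequality, $\mathbb Ef_u>A^{-4/q}$ with probability at most $A^{4/q}\,\mathrm{wt}(\Gamma)$. For every remaining $u$, inequality (4) and a union bound show that some hyperedge of the bundle lies in $\Gamma$ with probability at most $A\cdot2A^{-2}$. Adding the three bounds completes the proof. □

### 9.2 The Source

Fix $L\in\mathsf{NP}$, an even $q\ge4$, and an odd $A$. Let $\Lambda=\Lambda(n)$ be a sufficiently large polynomial, and let $k=\lceil2\Lambda/A\rceil$.

The secret consists of a uniform $w\in\{0,1\}^n$ and an independent uniform key $\kappa_a$ for each vertex $a$ of the instance from Lemma 9.5. The key $\kappa_a$ has length
$$\ell_a=d_a\Big\lfloor\Lambda\Big/\sum_{a'}d_{a'}\Big\rfloor\ge n .$$
The total key length lies between $\Lambda/2$ and $\Lambda$.

An example is a uniform string of fixed polynomial length. Given $w$, it is read as three parts:

- coins that select a bundle, with hyperedges $e_i=(a_{i1},\dots,a_{iq})$;
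- masks $\xi_{ij}$, truncated to length $\ell_{a_{ij}}$;
- signs $s_1,\dots,s_A$.

The label is
$$b=\mathrm{Maj}(\chi_1,\dots,\chi_A),\qquad\chi_i=s_i\prod_{j=1}^q(-1)^{\langle\xi_{ij},\,\kappa_{a_{ij}}\rangle}.$$

A hypothesis in $\mathscr C$ lists $w$, a set $\Gamma$ of weight at most $1/A$, and a key for each vertex of $\Gamma$. This fits in $k$ bits when $\Lambda$ is large. The hypothesis outputs $\chi_i$ for the first hyperedge $e_i$ inside $\Gamma$. It outputs $0$ if there is none, or if the description is malformed.

Given the secret and the bundle, the $\chi_i$ are independent uniform signs. Each has correlation at least $1/(2\sqrt A)$ with their majority. Thus for $w\in L$, some hypothesis in $\mathscr C$ has correlation at least
$$c_q/(2\sqrt A)\tag{5}$$
with the label.

Now fix any learner. Let $\mathrm{cor}(w)=\mathbb E[b\cdot\mathsf{Eval}(h,x)\mid w]$ and $\mathrm{len}(w)=\mathbb E[\,|h|\mid w]$.

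**Lemma 9.6.** *For all large $n$ and all $w\notin L$,*
$$\mathrm{cor}(w)\le24A^{4/q-1}\,\frac{\mathrm{len}(w)}k+\frac5A .$$

*Proof.* Fix $w$ and the public coins. For each string $h$ and each bundle, consider the mean output of $\mathsf{Eval}(h,\cdot)$, conditioned on that bundle, as a function of the masks and signs. Call a Fourier character of this function *heavy* if its coefficient has magnitude at least $2^{-A}/A$. By Parseval's identity, there are at most $A^24^A$ heavy characters.

A character specifies one string for each mask $\xi_{ij}$. For each vertex $a$, list every string that some heavy character, for some bundle, specifies at a position with $a_{ij}=a$. There are polynomially many bundles, so the lists have polynomial size. They depend on $h$ but not on the keys. Let $\Gamma_h$ be the set of vertices whose true key is on their list.

Since majority is an odd function, we have
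$$b=\sum_{\emptyset\ne T\subseteq[A]}\widehat{\mathrm{Maj}}(T)\prod_{i\in T}\chi_i .$$
If the character $\prod_{i\in T}\chi_i$ is heavy, then $e_i$ lies in $\Gamma_h$ for every $i\in T$. On a bundle with no hyperedge inside $\Gamma_h$, the correlation is therefore at most $2^A\cdot2^{-A}/A$. By Lemma 9.5, the correlation of $h$ with the label is at most
$$\mathrm{hit}(\Gamma_h)+1/A\le A^{4/q}\,\mathrm{wt}(\Gamma_h)+4/A.\tag{6}$$

Write $\ell(\Gamma)=\sum_{a\in\Gamma}\ell_a$. For each fixed $h$, independence of the keys gives
$$\mathbb E\,2^{\ell(\Gamma_h)/2}\le\prod_a\big(1+\mathsf{poly}(n)\,2^{-\ell_a/2}\big)\le2 .$$
As $\sum_h4^{-|h|}=2$, we obtain $\mathbb E\sum_h2^{\ell(\Gamma_h)/2-2|h|}\le4$. The string chosen by the learner indexes one of these summands, however it depends on the keys. For that string, Jensen's inequality yields $\mathbb E\,\ell(\Gamma_h)\le4\,\mathbb E|h|+4$.

Now average over the public coins. Since $k\le3\Lambda/A$,
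$$\mathbb E\,\mathrm{wt}(\Gamma_h)\le\frac{8(\mathrm{len}(w)+1)}\Lambda\le\frac{24\,\mathrm{len}(w)}{Ak}+o(1).$$
Substituting this into (6) proves the lemma. □

### 9.3 From a Learner to a Heuristic

*Proof of Theorem 9.1.* Fix an even $q\ge16/\gamma$. Let $A$ be the largest odd integer with $c_q/(6\sqrt A)\ge7\epsilon$, so that $A=\Theta_q(\epsilon^{-2})$. Choose $\epsilon_0$ so small that every $\epsilon<\epsilon_0$ satisfies
$$5/A\le\epsilon,\qquad24A^{4/q-1}\epsilon^{-1+\gamma}=O_q(\epsilon^{1+\gamma/2})\le\epsilon .$$
Given $L\in\mathsf{NP}$, take the assumed learner for the source and class above. Define
$$\mathrm{score}(w)=\mathrm{cor}(w)-24A^{4/q-1}\,\mathrm{len}(w)/k .$$
The score is always at most $1$. By Lemma 9.6, it is at most $\epsilon$ when $w\notin L$.

Suppose that $\Pr[w\in L]\ge1/3$. By (5), the best correlation in $\mathscr C$ averages at least $7\epsilon$. The learner's excess loss is at most $\epsilon$, so $\mathbb E\,\mathrm{cor}(w)\ge5\epsilon$. Its length bound then gives $\mathbb E\,\mathrm{score}(w)\ge4\epsilon$. Hence $\mathrm{score}(w)\ge3\epsilon$ with probability at least $\epsilon$.

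Given $w$, we can draw keys and run the learner ourselves. So we can estimate $\mathrm{score}(w)$ within $\epsilon/2$, with failure probability $2^{-n}$. Let the test $\mathsf T$ accept when the estimate exceeds $2\epsilon$, and let $\alpha$ be its acceptance probability on a uniform input. The test accepts a no-instance with probability at most $2^{-n}$. Moreover, $\Pr[w\in L]\ge1/3$ implies $\alpha\ge\epsilon-2^{-n}$.

To decide $L$, first estimate $\alpha$ within $\epsilon/5$ on fresh inputs.

- If the estimate is below $\epsilon/2$, then $\Pr[w\in L]<1/3$. Answer "no".
- Otherwise $\alpha\ge3\epsilon/10$. Answer "yes" if $\mathsf T$ accepts, and flip a fair coin if it does not. This is correct with probability $1/2+\alpha/2-o(1)$.

In both cases, the success probability is at least $1/2+\epsilon/10$ for large $n$. Theorem 9.4 completes the proof. □

## 10 Proof of the Trichotomy

*Proof of Theorem 2.1.* If NP is easy on average, then so are NP search problems under samplable distributions [BCGL92; IL90]. Draw $O((k+\log\epsilon^{-1})/\epsilon^2)$ labeled examples. For each multiple of $\epsilon/10$ in $[0,1+\epsilon/10]$, search for a $\theta\in\{0,1\}^k$ whose empirical loss is at most that value. Output the best $\theta$ found. Choose the searches so that their total failure probability is at most $\epsilon/10$. Hoeffding's inequality and a union bound over the class then give loss at most $\mathsf{opt}(\mathscr C)+\epsilon$. This proves Item 1.

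In Item 2, the upper bound follows from Theorem 8.1 and $\mathsf{opt}(k)\le\mathsf{opt}(\mathscr C)$. The lower bound is the contrapositive of Theorem 9.1.

For Item 3, the pseudorandom functions in the proof of Theorem 8.1 form an efficient class. The distinguisher there works whatever the length of the hypothesis. □
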